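# The modulus of smoothness and the stability of retraction methods with perturbed constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the descent-like and proximal retraction methods of Alber, Reich, and Yao in a uniformly smooth Banach space with modulus of smoothness $\rho$. The $n$th step uses the sunny nonexpansive retraction onto a set within Hausdorff distance $\sigma_n$ of the constraint set. Suppose that the space is also uniformly convex, the mapping is nonexpansive with a fixed point in the constraint set, and the step sizes are nonsummable and stay below a constant less than 1. We show that $\sum\rho(\sigma_n)<\infty$ then implies weak convergence. For the descent-like method in Hilbert space, this replaces the condition $\sum\sigma_n^{1/2}<\infty$ by $\sum\sigma_n^2<\infty$. We also give conditions for weakly contractive mappings, and for the associated variational inequality when there is no fixed point. In a class of spaces that includes Hilbert spaces and $L^p$, $1<p<\infty$, of dimension at least two, our conditions on $\{\sigma_n\}$ are necessary if the methods are to converge for all data.

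## 1. Preliminaries

Throughout, $B$ is a real uniformly smooth Banach space of dimension at least two, and $J:B\to B^*$ is its normalized duality mapping. Uniform convexity is needed only in Section 4. We write

$$\rho(\tau)=\rho_B(\tau)=\sup\Big\{\tfrac12\big(\|x+y\|+\|x-y\|\big)-1:\ \|x\|=1,\ \|y\|=\tau\Big\},\qquad h(\tau)=\frac{\rho(\tau)}{\tau},\quad h(0)=0.$$

The function $h$ is nondecreasing, is bounded by 1, and tends to 0 at 0. There is an absolute constant $L\ge1$ such that (see [7, 10])

$$h(k\tau)\le Lk\,h(\tau)\quad(k\ge1,\ \tau\ge0),\qquad \tau\le3h(\tau)\quad(0\le\tau\le1).\tag{1.1}$$

The mapping $J$ is homogeneous and uniformly continuous on bounded sets, and

$$\|a+b\|^2\ge\|a\|^2+2\langle b,Ja\rangle\quad\forall a,b\in B.\tag{1.2}$$

For $\|x\|,\|y\|\le R$ one has $\|Jx-Jy\|_*\le8Rh(16L\|x-y\|/R)$; see [2, (1.13)]. Taking $R=1+\|a\|$ and using (1.1), we obtain a constant $K$ such that

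$$\|J(a+b)-Ja\|_*\le K(1+\|a\|)\,h(\|b\|)\quad\text{if }\|b\|\le1.\tag{1.3}$$

By a *retract* we mean a nonempty closed convex set $\Omega$ onto which there is a sunny nonexpansive retraction $Q_\Omega$ of $B$. We rely on the characterization due to Bruck and Reich (see [8]).

**Proposition 1.1.** *A mapping $Q_\Omega$ of $B$ into a closed convex set $\Omega$ is a sunny nonexpansive retraction onto $\Omega$ exactly when, for each $y\in B$, the point $z=Q_\Omega y$ satisfies*

$$\langle y-z,J(z-u)\rangle\ge0\quad\forall u\in\Omega.\tag{1.4}$$

For a given $y$, at most one $z\in\Omega$ satisfies (1.4), as one sees by adding two such inequalities.

**Definition 1.2.** Let $\sigma_n\ge0$ be given. *Admissible data* consist of a nonexpansive mapping $A:D\to B$ on a set $D\subset B$, a point $x_0\in D$, and retracts $G,G_0,G_1,\ldots\subset D$ whose Hausdorff distances satisfy $\mathcal H(G_n,G)\le\sigma_n$.

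Put $Q=Q_G$, $Q_n=Q_{G_n}$, and $F=I-A$. The *descent-like method* and the *proximal method* are, respectively,

$$x_{n+1}=Q_n\big((1-\omega_n)x_n+\omega_nAx_n\big),\qquad 0\le\omega_n\le1,\tag{1.5}$$

$$x_{n+1}=Q_n\big((1-\omega_n)x_n+\omega_nAx_{n+1}\big),\qquad 0\le\omega_n\le\bar\omega<1.\tag{1.6}$$

These restrictions on $\omega_n$ are always in force. The contraction principle shows that (1.6) determines $x_{n+1}$ uniquely. In both methods, $x_{n+1}$ is a nonexpansive function of $x_n\in D$.

Up to a shift in the numbering of the sets, (1.5) is the method (3.33), (4.41) of Alber, Reich, and Yao [2]. By (1.4), equation (1.6) is equivalent to $x_{n+1}=Q_n(x_n-\lambda_nFx_{n+1})$ with $\lambda_n=\omega_n/(1-\omega_n)$. This is their method (4.34), in which $\{\lambda_n\}$ is also bounded.

We distinguish two solution sets,

$$M=\{x\in G:Ax=x\}\ \subset\ S=\{x\in G:QAx=x\}.$$

A point $x^*\in G$ lies in $S$ if and only if

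$$\langle Fx^*,J(g-x^*)\rangle\ge0\quad\forall g\in G.\tag{1.7}$$

This is the variational inequality studied by Aoyama, Iiduka, and Takahashi [3].

The three theorems of [2] that we improve assume that $M\ne\varnothing$, that $\sum\omega_n=\infty$, and that the iterates are bounded. Their conditions on the sets are

$$\frac{\sqrt{h(\sigma_n)}}{\omega_n}\to0,\qquad \sum h(\sigma_n)<\infty,\qquad \sum\sqrt{h(\sigma_n)}<\infty.\tag{1.8}$$

The first concerns (1.5) with a weakly contractive mapping [2, Theorem 3.5]. The second and third concern (1.6) and (1.5) with a nonexpansive mapping [2, Theorems 4.8 and 4.9]. These last two theorems impose a condition (P) on the modulus of convexity, and they give convergence of the whole sequence when $M$ is a singleton or $J$ is weakly sequentially continuous. Theorem 4.9 also requires $\sum\rho(\omega_n)<\infty$.

Powell and Wiesnet [11] obtained a quantitative extension of [2, Theorem 3.5]. As in [2], their argument compares $Q_ny$ with $Qy$. For the ordinary Mann process with inexact or varying operators, convergence of the iterates is proved in [4, 9, 15] when the errors made in the individual steps are summable.

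We do not estimate the error of an individual step. Instead, we show that when $M\neq\varnothing$, a perturbed step increases the squared distance to a fixed point by only $O(\rho(\sigma_n))$ on bounded sets. This leads to Theorems 3.1 and 4.2, the second of which is our main result. Their conditions on $\{\sigma_n\}$ cannot be weakened in spaces with the following property (Theorems 3.3 and 4.3).

**Definition 1.3.** The space $B$ has *property* (E) if there are unit vectors $e,w$ and a number $c>0$ such that

$$\|e+\tau w\|\ge1+c\rho(|\tau|)\quad\text{for }|\tau|\le1.\tag{1.9}$$

Note that (1.9) implies $\langle w,Je\rangle=0$.

**Proposition 1.4.** (i) *Property* (E) *holds if $\rho(\tau)=O(\tau^2)$. It also holds in $\ell^p$, $L^p$, and $W^{m,p}$ with their usual norms, $1<p<\infty$.*

(ii) *For every $B$ there is a uniformly convex and uniformly smooth plane $X$ with property* (E) *such that $\rho_X$ and $\rho_B$ agree on $[0,1]$ up to constant factors.*

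*Proof.* (i) On a plane in $B$, choose a Euclidean norm $|\cdot|\le\|\cdot\|$ with equality at a unit vector $e$. If $\|w\|=1$ and $w$ is orthogonal to $e$ in the Euclidean sense, then $\|e+\tau w\|\ge(1+\tau^2|w|^2)^{1/2}$. This proves the first assertion and covers $p\ge2$. For $p<2$ we have $\rho(\tau)=O(\tau^p)$, and we take $e$ and $w$ with disjoint supports.

(ii) The function $h_1(\tau)=\tau+\inf_{0<s\le1}h(s)(1+\tau/s)$, $\tau\geq 0$, is concave and strictly increasing. By (1.1), $h/L\le h_1\le5h$ on $[0,1]$. Hence $\Theta(\tau)=\int_0^{|\tau|}h_1$ is strictly convex and comparable to $\rho(|\tau|)$ on $[-1,1]$, and $|\Theta'(a)-\Theta'(b)|\le2h_1(|a-b|)$.

Put $\Psi(\alpha,\beta)=\Theta(\alpha)+\Theta(\beta)$, and let $X$ be $\mathbb R^2$ with the strictly convex unit ball $\{\Psi\le\Theta(1)\}$. On the unit sphere the duality mapping is $\nabla\Psi(x)/\langle x,\nabla\Psi(x)\rangle$, and the denominator is at least $\Theta(1)$. This mapping therefore has modulus of continuity $O(h_1)$, so $\rho_X(\tau)=O(\tau h_1(\tau))$. Conversely, for $0\le\tau\le1$ the number $\lambda=\|(1,\pm\tau)\|_X\in[1,2]$ satisfies

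$$\Theta(\tau/2)\le\Theta(\tau/\lambda)=\Theta(1)-\Theta(1/\lambda)\le h_1(1)(\lambda-1)\le h_1(1)\rho_X(\tau).$$

Together with (1.1), this proves both the equivalence of the moduli and (E). ∎

## 2. Retraction inequalities

The first lemma compares a retracted point with a point that may lie outside the retract.

**Lemma 2.1.** *Let $\Omega$ be a retract, let $\operatorname{dist}(g,\Omega)\le\sigma\le1$, and let $z=Q_\Omega(y-b)$, where $g,y,b\in B$. Then*

$$\|z-g\|^2+2\langle b,J(z-g)\rangle\le\|y-g\|^2+2K(1+\|z-g\|)(\sigma+\|b\|)h(\sigma).\tag{2.1}$$

*Proof.* Choose $u\in\Omega$ with $\|u-g\|\le\sigma$, and put $\xi=J(z-u)$ and $\zeta=J(z-g)$. By (1.2),

$$\|y-g\|^2\ge\|z-u\|^2+2\langle y-z+u-g,\xi\rangle,\qquad \|z-u\|^2\ge\|z-g\|^2-2\langle u-g,\zeta\rangle.$$

By (1.4), $\langle y-z,\xi\rangle\ge\langle b,\xi\rangle$. Consequently,

$$\|y-g\|^2\ge\|z-g\|^2+2\langle b,\zeta\rangle+2\langle b+u-g,\xi-\zeta\rangle.$$

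It remains to estimate $\xi-\zeta$ by (1.3). ∎

The next estimate takes the place of [2, Lemma 3.4].

**Lemma 2.2.** *Let $\Omega$ and $G$ be retracts with $\mathcal H(\Omega,G)\le\sigma\le1$. If $z=Q_\Omega y$ and $g=Q_Gy'$, then*

$$\|z-g\|^2\le\|y-y'\|^2+4K(1+\|z-g\|)(\sigma+\|y'-g\|)h(\sigma).\tag{2.2}$$

*Proof.* Put $b=g-y'$ and choose $u\in G$ with $\|u-z\|\le\sigma$. By (1.4), $\langle b,J(u-g)\rangle\ge0$. Hence (1.3) gives

$$\langle b,J(z-g)\rangle\ge-K(1+\|z-g\|)\|b\|h(\sigma).$$

Now apply Lemma 2.1 with $y+b$ in place of $y$. ∎

To treat the two methods together, put $\hat x_n=x_n$ and $K_1=4K$ for (1.5), and put $\hat x_n=x_{n+1}$ and $K_1=4K/(1-\bar\omega)$ for (1.6). Given $x^*\in S$, define

$$\begin{gathered}v=Fx^*,\qquad r_n=\|x_n-x^*\|,\qquad \eta_n=\rho(\sigma_n)+\|v\|\,\omega_nh(\sigma_n),\\ f_n=x_n-A\hat x_n-v,\qquad y_n=x_n-\omega_nf_n.\end{gathered}\tag{2.3}$$

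Then $f_n=(x_n-x^*)-(A\hat x_n-Ax^*)$, and

$$x_{n+1}=Q_n(y_n-\omega_nv),\qquad y_n-x^*=(1-\omega_n)(x_n-x^*)+\omega_n(A\hat x_n-Ax^*).\tag{2.4}$$

**Lemma 2.3.** *If $\sigma_n\le1$ and $0\le\theta\le1$, then*

$$r_{n+1}^2\le\|\theta y_n+(1-\theta)x_{n+1}-x^*\|^2+4K(1+r_{n+1})\eta_n.\tag{2.5}$$

*Proof.* By (1.4), (1.7), and (2.4),

$$x_{n+1}=Q_n\big(\theta y_n+(1-\theta)x_{n+1}-\theta\omega_nv\big),\qquad x^*=Q(x^*-\theta\omega_nv).$$

Apply Lemma 2.2 to these two points. ∎

In the opposite direction, a slightly tilted segment can move a point along $G$. A qualitative planar example of nonconvergence for perturbed alternating projections appears in [6, Example 5.1].

**Lemma 2.4.** *Every closed segment in $B$ is a retract. Assume (1.9), and let $G=[-e,e]$ and $0\le s\le1$. Suppose that $y=\alpha e+\beta w$ and $z=\alpha'e+\beta'w$ satisfy*

$$|\alpha'|\le1,\qquad|\beta'|\le s,\qquad|\alpha-\alpha'|\le c\,|\beta-\beta'|\,h(s).\tag{2.6}$$

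*Then there is a segment $\Omega$ with $\mathcal H(\Omega,G)\le3s$ and $Q_\Omega y=z$.*

*Proof.* Consider a segment $\{a+\lambda u:\lambda\in\Delta\}$, where $\|u\|=1$ and $\Delta$ is a compact interval. If $\pi$ is the nearest point mapping of $\mathbb R$ onto $\Delta$, then $x\mapsto a+\pi(\langle x-a,Ju\rangle)u$ satisfies (1.4). So segments are retracts.

Put $j_\tau=J(e+\tau w)/\|e+\tau w\|$. Then $\langle w,j_\tau\rangle$ is the derivative of the convex function $\tau\mapsto\|e+\tau w\|$, and (1.9) gives

$$\langle w,j_s\rangle\ge ch(s),\qquad\langle w,j_{-s}\rangle\le-ch(s).$$

Since $|\langle e,j_\tau\rangle|\le1$, it follows from (2.6) that $\langle y-z,j_s\rangle\langle y-z,j_{-s}\rangle\le0$. By continuity, $\langle y-z,j_\tau\rangle=0$ for some $|\tau|\le s$. Let

$$\Omega=\{z+(\lambda-\alpha')(e+\tau w):|\lambda|\le1\}.$$

Then $z\in\Omega$ and (1.4) holds with equality, so $Q_\Omega y=z$. The point of $\Omega$ with parameter $\lambda$ differs from $\lambda e$ by $(\beta'+\tau(\lambda-\alpha'))w$, whose norm is at most $3s$. ∎

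## 3. Perturbed retraction methods for weakly contractive mappings

In this section, $A$ is weakly contractive in the sense of Alber and Guerre-Delabriere [1]:

$$\|Ax-Ay\|\le\|x-y\|-\psi(\|x-y\|)\quad\forall x,y\in D,$$

where $\psi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and vanishes exactly at 0. The self-mapping $QA$ of $G$ satisfies the same inequality. By a theorem of Rhoades [13], such a self-mapping of a complete metric space has a unique fixed point. Thus $S=\{x^*\}$, and $x^*$ is the fixed point of $A$ whenever $M\ne\varnothing$.

Put

$$t_n=\sum_{k<n}\omega_k,\qquad W_n=\{k\ge n:t_k\le t_n+1\}.$$

Observe that $\sum_{k\in W_n}\omega_k\le2$.

**Theorem 3.1.** *Let $B$ be uniformly smooth, and let the data be admissible with $A$ weakly contractive. Suppose that $\sum\omega_n=\infty$ and*

$$\lim_{n\to\infty}\sum_{k\in W_n}\rho(\sigma_k)=0.\tag{3.1}$$

*Then the sequence generated by (1.5) or (1.6) converges in norm to the unique point $x^*$ of $S$.*

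*More precisely, the numbers $\gamma_n=\sup_{i\ge n}\sum_{k\in W_i}\eta_k$ tend to zero. Given $\varepsilon>0$, choose $n_0$ so that $\sigma_k\le1$ for $k\ge n_0$ and*

$$K_1(1+\varepsilon^{-1})\gamma_{n_0}\le\min\{\varepsilon,\psi(\varepsilon)/2\}.\tag{3.2}$$

*Then $\|x_m-x^*\|\le3\varepsilon$ whenever $t_m-t_{n_0}>2\|x_{n_0}-x^*\|/\psi(\varepsilon)$.*

*Proof.* Condition (3.1) gives $\sigma_n\to0$. Hence $\sum_{k\in W_n}\omega_kh(\sigma_k)\to0$, and $\gamma_n\to0$.

Let $n_0\le n\le m$, and group the indices $k\in[n,m)$ according to the integer part of $t_k-t_n$. There are at most $1+t_m-t_n$ groups, and each lies in some $W_i$ with $i\ge n_0$. Therefore

$$\sum_{k=n}^{m-1}\eta_k\le\gamma_{n_0}(1+t_m-t_n).\tag{3.3}$$

Suppose that $k\ge n_0$ and $r_{k+1}\ge\varepsilon$. From (2.5) with $\theta=1$, on factoring the difference of squares, we get

$$r_{k+1}\le\|y_k-x^*\|+4K(1+\varepsilon^{-1})\eta_k.$$

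Now use (2.4) and weak contractivity. For (1.6), move the term $\omega_kr_{k+1}$ to the left and divide by $1-\omega_k$. For both methods, the result is

$$r_{k+1}\le r_k-\omega_k\psi(\|\hat x_k-x^*\|)+K_1(1+\varepsilon^{-1})\eta_k.\tag{3.4}$$

If $r_k\ge\varepsilon$ for all $k\in[n,m]$, then (3.2), (3.3), and (3.4) yield

$$r_m\le r_n+\varepsilon-\tfrac12\psi(\varepsilon)(t_m-t_n).\tag{3.5}$$

Take $m$ as in the theorem, and suppose that $r_m\ge\varepsilon$. Let $n\ge n_0$ be the least index such that $r_k\ge\varepsilon$ throughout $[n,m]$. If $n=n_0$, then (3.5) gives $r_m<\varepsilon$, a contradiction. So $n>n_0$ and $r_{n-1}<\varepsilon$. Then $r_n\le2\varepsilon$ by (3.4) and (3.2), and $r_m\le3\varepsilon$ by (3.5). ∎

*Remark 3.2.* Condition (3.1) holds if $\rho(\sigma_n)=o(\omega_n+\omega_{n+1})$, and it also holds if $\sum\rho(\sigma_n)<\infty$. In particular, it follows from the first condition in (1.8), with either numbering of the sets. In Hilbert space with $\omega_n=1/(n+1)$, that condition asks for $\sigma_n=o(n^{-2})$, whereas $\sigma_n=o(n^{-1/2})$ suffices here. For $\omega_n=1$, condition (3.1) says that $\sigma_n\to0$, as in [2, Theorem 3.7].

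**Theorem 3.3.** *Let $B$ have property* (E). *Suppose that $\sum\omega_n=\infty$ and that (3.1) fails. Then there are admissible data with $A=0$ and $M=\{0\}$ for which the iterates of (1.5), or of (1.6), do not converge to 0, even weakly.*

*Proof.* For $A=0$ on $D=B$, both methods read $x_{n+1}=Q_n((1-\omega_n)x_n)$. Let $G=[-e,e]$ and $s_n=\min\{\sigma_n,1\}/3$. Define $x_n=\alpha_ne+\beta_nw$ by $\alpha_0=\beta_0=0$ and

$$\alpha_{n+1}=\min\{1,(1-\omega_n)\alpha_n+c\rho(s_n)\},\qquad\beta_{n+1}=(-1)^ns_n.$$

Since $|(1-\omega_n)\beta_n-\beta_{n+1}|\ge s_n$, Lemma 2.4 provides segments $G_n$ with $\mathcal H(G_n,G)\le\sigma_n$ that generate this sequence.

Suppose that $\alpha_n=\langle x_n,Je\rangle\to0$. Then $c\rho(s_k)=\alpha_{k+1}-\alpha_k+\omega_k\alpha_k$ for large $k$, and so

$$c\sum_{k\in W_n}\rho(s_k)\le3\sup_{k\ge n}\alpha_k\longrightarrow0.$$

In particular, $\sigma_k=3s_k$ for large $k$, and then $\rho(\sigma_k)\le9L\rho(s_k)$ by (1.1). This gives (3.1), contrary to our assumption. ∎

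## 4. Perturbed retraction methods for nonexpansive mappings

We need two known results, due to Xu [14, Theorem 2] and Browder [5], respectively.

**Lemma 4.1.** *Let $B$ be uniformly convex.*

(i) *For each $R>0$ there is a continuous strictly increasing function $\varphi$ with $\varphi(0)=0$ such that, for $\|a\|,\|b\|\le R$ and $0\le\omega\le1$,*

$$\|(1-\omega)a+\omega b\|^2\le(1-\omega)\|a\|^2+\omega\|b\|^2-\omega(1-\omega)\varphi(\|a-b\|).$$

(ii) *Let $T$ be nonexpansive on a closed convex set $G$. If $g_n\in G$, $g_n\rightharpoonup g$, and $g_n-Tg_n\to0$, then $Tg=g$.*

Part (i) implies that, for fixed $0<\mu<1$,

$$\limsup\max\{\|a_n\|,\|b_n\|\}\le r\le\liminf\|\mu a_n+(1-\mu)b_n\|\quad\Longrightarrow\quad a_n-b_n\to0.\tag{4.1}$$

In a uniformly convex space, $F$ is constant on $S$. Indeed, for $x^*,x^{**}\in S$, inequality (1.7) gives

$$\langle Ax^*-Ax^{**},J(x^*-x^{**})\rangle\ge\|x^*-x^{**}\|^2.$$

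Nonexpansiveness and strict convexity then force $Ax^*-Ax^{**}=x^*-x^{**}$. Thus $v$ and $\eta_n$ in (2.3) do not depend on $x^*$. If $M\ne\varnothing$, then $v=0$ and $S=M$.

**Theorem 4.2.** *Let $B$ be uniformly convex and uniformly smooth, let the data be admissible, and let $\{x_n\}$ be generated by (1.5) or (1.6). Suppose that*

$$\sum_{n=0}^\infty\omega_n(1-\omega_n)=\infty,\qquad\sum_{n=0}^\infty\rho(\sigma_n)<\infty,\tag{4.2}$$

*and that one of the following conditions holds:*

(a) *$M\ne\varnothing$ and $\limsup\omega_n<1$;*

(b) *$S\ne\varnothing$ and $\sum\omega_nh(\sigma_n)<\infty$.*

*Then $\|x_n-QAx_n\|\to0$, $Fx_n\to v$ in norm, and $\{x_n\}$ converges weakly to a point of $S$. In particular, if $M\ne\varnothing$, then $\|x_n-Ax_n\|\to0$ and the weak limit is a fixed point of $A$.*

Steps 2 and 6 below adapt Reich's argument [12] to mappings that need not have a common fixed point.

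*Proof.* In both cases $\Lambda_n=\sum_{k\ge n}\eta_k$ is finite and tends to zero. After discarding finitely many steps, we may assume that all $\sigma_n\le1$, and in case (a) that $\sup\omega_n<1$.

In case (a), and also for the method (1.6), fix $\bar\omega\in[1/2,1)$ with $\omega_n\le\bar\omega$ for all $n$. Otherwise, put $\bar\omega=1/2$. Call the step $k$ *long* if $\omega_k>\bar\omega$, and *short* otherwise. Long steps occur only for (1.5) in case (b), so

$$\sum_{k\text{ long}}h(\sigma_k)<\infty.\tag{4.3}$$

Fix $x^*\in S$, and put $T=QA$ and $x_n'=Qx_n$. Then $\|x_n-x_n'\|\le2\operatorname{dist}(x_n,G)\le2\sigma_{n-1}\to0$. The letter $C$ denotes constants that do not depend on the indices or on the parameters $\mu,\tau$ introduced below.

*Step 1: estimates along trajectories.* Let $\{z_k\}_{k\ge n}$ be generated by the same method from a point $z_n\in D$ at time $n$. Write $f_k^z$ and $y_k^z$ for the corresponding quantities in (2.3). By (2.4), (2.5) with $\theta=1$, and the convexity of $\|\cdot\|^2$,

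$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2+K_1(1+\|z_{k+1}-x^*\|)\eta_k.$$

Thus $R_m=\max_{n\le k\le m}\|z_k-x^*\|$ satisfies $R_m^2\le\|z_n-x^*\|^2+K_1(1+R_m)\Lambda_0$. Trajectories that start in a given bounded set are therefore uniformly bounded, whatever their starting times. For such trajectories we repeat the calculation with Lemma 4.1(i) and obtain

$$\|z_m-x^*\|^2+\sum_{k=n}^{m-1}\omega_k(1-\omega_k)\varphi(\|f_k^z\|)\le\|z_n-x^*\|^2+C\Lambda_n,\qquad m\ge n.\tag{4.4}$$

In particular, $r_n$ has a finite limit $r$, and

$$\sum_{k=0}^\infty\omega_k(1-\omega_k)\varphi(\|f_k\|)<\infty.\tag{4.5}$$

By (2.4), $\limsup\|y_n-x^*\|\le r$. Hence (2.5) with $\theta=1/2$ and (4.1) give

$$y_n-x_{n+1}\to0.\tag{4.6}$$

*Step 2: rescaled trajectories.* Fix $0<\mu<1$. Let $\{z_k^n\}_{k\ge n}$ be the trajectory starting at

$$z_n^n=x^*+\mu(x_n'-x^*)\in G.$$

We claim that

$$\sup_{m\ge n}\|z_m^n-x^*-\mu(x_m-x^*)\|\longrightarrow0\quad\text{as }n\to\infty.\tag{4.7}$$

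Take any indices $m=m(n)\ge n$, and put

$$a_n=\frac{z_m^n-x^*}{\mu},\qquad b_n=\frac{x_m-z_m^n}{1-\mu}.$$

By (4.4), $\limsup\|a_n\|\le r$. Every step is nonexpansive, so $\|x_m-z_m^n\|\le\|x_n-z_n^n\|$ and $\limsup\|b_n\|\le r$. Also, $\mu a_n+(1-\mu)b_n=x_m-x^*$. Now (4.1) gives $a_n-b_n\to0$, hence $a_n-(x_m-x^*)\to0$. This proves (4.7).

It follows that $\|z_m^n-x^*\|\to\mu r$ uniformly in $m\ge n$. Returning to (4.4), we find that

$$\sum_{k\ge n}\omega_k(1-\omega_k)\varphi(\|f_k^{z^n}\|)\longrightarrow0.\tag{4.8}$$

*Step 3: comparison with the iterates of $T$.* Put $\tilde t_n=\sum_{k<n}\omega_k(1-\omega_k)$. We show that there are numbers $\varepsilon_n\to0$ such that

$$\|x_m-T^ix_n'\|^2\le C(\tilde t_m-\tilde t_n)+\varepsilon_n,\qquad m\ge n,\tag{4.9}$$

where $i$ is the number of long steps among $n,\ldots,m-1$.

Let $g_n=x_n'$. For $k\ge n$, put $g_{k+1}=g_k$ if $k$ is short and $g_{k+1}=Tg_k$ if $k$ is long. These points lie in $G$ and are uniformly bounded, because $Tx^*=x^*$.

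For a short step, Lemma 2.2 with $y=x_k-\omega_k(x_k-A\hat x_k)$ and $y'=g_k$ gives

$$\|x_{k+1}-g_{k+1}\|^2\le\|x_k-g_k\|^2+C\omega_k+C\rho(\sigma_k).$$

For a long step, the same lemma with $y=Ax_k+(1-\omega_k)Fx_k$ and $y'=Ag_k$ gives

$$\|x_{k+1}-g_{k+1}\|^2\le\|x_k-g_k\|^2+C(1-\omega_k)+Ch(\sigma_k).$$

In the first case $\omega_k\le\omega_k(1-\omega_k)/(1-\bar\omega)$, and in the second $1-\omega_k\le2\omega_k(1-\omega_k)$. Summing and using (4.2) and (4.3), we obtain (4.9).

*Step 4: the variational inequality.* We prove that

$$\|x_N-Q(x_N-v)\|\to0\quad\text{as }N\to\infty.\tag{4.10}$$

Put $u_N=Q(x_N'-v)$. It suffices to show that $x_N'-u_N\to0$. By (1.4),

$$\|x_N'-u_N\|^2\le\langle v,J(x_N'-u_N)\rangle.\tag{4.11}$$

Fix $0<\tau<1/2$ and $0<\mu<1$. In this step, $o(1)$ refers to $N\to\infty$ with $\tau$ and $\mu$ fixed. Recall that $t_n=\sum_{k<n}\omega_k$. For large $N$, let $n$ be the largest index with $t_N-t_n>\tau$. Then $n\to\infty$ and

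$$t_N-t_{n+1}\le\tau<t_N-t_n\le\tau+1.$$

The steps $k$ with $n<k<N$ have $\omega_k<1/2$, so they are short. Applying (4.9) from time $n+1$, we get

$$\max_{n\le k<N}\|x_{k+1}-x_N'\|\le C\sqrt\tau+o(1).$$

By (4.11) and the uniform continuity of $J$ on bounded sets,

$$\min_{n\le k<N}\langle v,J(x_{k+1}-u_N)\rangle\ge\|x_N'-u_N\|^2-\kappa(\tau)-o(1),\tag{4.12}$$

where $\kappa(\tau)\to0$ as $\tau\to0$ and $\kappa$ does not depend on $\mu$.

Now write $z_k=z_k^n$, and put $q=x^*+\mu(u_N-x^*)\in G$. Since $z_{k+1}=Q_k(y_k^z-\omega_kv)$, Lemma 2.1 yields

$$\|z_{k+1}-q\|^2+2\omega_k\langle v,J(z_{k+1}-q)\rangle\le\|y_k^z-q\|^2+C\eta_k.\tag{4.13}$$

For $k=n$, it follows from (2.4) and (4.7) that

$$\|y_n^z-q\|\le\|y_n^z-x^*\|+\|q-x^*\|\le C\mu+o(1).$$

For $n<k<N$, we have $\|y_k^z-q\|^2\le\|z_k-q\|^2+C\omega_k\|f_k^z\|$. For every $\varepsilon>0$, separating the terms with $\|f_k^z\|\le\varepsilon$ from the others gives

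$$\sum_{n<k<N}\omega_k\|f_k^z\|\le\varepsilon\tau+\frac{C}{\varphi(\varepsilon)}\sum_{k\ge n}\omega_k(1-\omega_k)\varphi(\|f_k^z\|).$$

By (4.8), the sum on the left is $o(1)$. Adding the inequalities (4.13), we therefore obtain

$$\sum_{k=n}^{N-1}\omega_k\langle v,J(z_{k+1}-q)\rangle\le C\mu^2+o(1).$$

By (4.7), $z_{k+1}-q=\mu(x_{k+1}-u_N)+o(1)$ uniformly in $k$. The homogeneity and uniform continuity of $J$, together with (4.12), now give

$$\mu(t_N-t_n)\big(\|x_N'-u_N\|^2-\kappa(\tau)\big)\le C\mu^2+o(1).$$

Thus $\limsup\|x_N'-u_N\|^2\le\kappa(\tau)+C\mu/\tau$. Letting first $\mu\to0$ and then $\tau\to0$ proves (4.10).

*Step 5: the residuals.* Fix $\tau>0$. For large $N$, let $n$ now be the largest index with $\tilde t_N-\tilde t_n>\tau$, and choose $k\in[n,N)$ for which $\|f_k\|$ is least. By (4.2), $n\to\infty$ as $N\to\infty$. By (4.5),

$$\tau\varphi(\|f_k\|)\le\sum_{j\ge n}\omega_j(1-\omega_j)\varphi(\|f_j\|)\longrightarrow0.$$

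So $f_k\to0$ along these indices. By (4.6),

$$x_{k+1}-x_k=(x_{k+1}-y_k)-\omega_kf_k\to0,$$

and therefore $Fx_{k+1}-v\to0$. Using (4.10), we get

$$\|x_{k+1}-Tx_{k+1}\|\le\|x_{k+1}-Q(x_{k+1}-v)\|+\|Fx_{k+1}-v\|\to0.$$

The function $x\mapsto\|x-Tx\|$ is 2-Lipschitz on $D$ and does not increase when $x$ is replaced by $Tx$. Since $\tilde t_N-\tilde t_{k+1}\le\tau$, estimate (4.9), applied from time $k+1$, gives $\limsup\|x_N-Tx_N\|\le C\sqrt\tau$. As $\tau$ is arbitrary,

$$\|x_n-Tx_n\|\to0.\tag{4.14}$$

Next, we add the inequalities $\langle Ax_n-Tx_n,J(Tx_n-x^*)\rangle\ge0$ and $\langle v,J(Tx_n-x^*)\rangle\ge0$. The result is

$$\langle Ax_n-Ax^*,J(Tx_n-x^*)\rangle\ge\|Tx_n-x^*\|^2.$$

Hence the midpoint of $Ax_n-Ax^*$ and $Tx_n-x^*$ has norm at least $\|Tx_n-x^*\|$, which tends to $r$. Both vectors have norm at most $r_n$. By (4.1), their difference $Ax_n+v-Tx_n$ tends to zero. In view of (4.14), $Fx_n\to v$.

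*Step 6: weak convergence.* By (4.14) and Lemma 4.1(ii), applied to $\{x_n'\}$, every weak accumulation point of $\{x_n\}$ lies in $S$. Let $x^*$ and $x^{**}$ be two such points. Steps 1 and 2 apply to each of them. For $0<\mu<1$, put

$$d_n(\mu)=\|x^*+\mu(x_n-x^*)-x^{**}\|^2.$$

Apply (4.4), with $x^{**}$ as the reference point, to the trajectories $z^n$ built from $x^*$. Together with (4.7), this gives $\sup_{m\ge n}d_m(\mu)\le d_n(\mu)+o(1)$. Hence $\lim_nd_n(\mu)$ exists. As $\mu\to0$, uniform smoothness gives

$$d_n(\mu)=\|x^*-x^{**}\|^2+2\mu\langle x_n-x^*,J(x^*-x^{**})\rangle+o(\mu)$$

uniformly in $n$. It follows that $\langle x_n,J(x^*-x^{**})\rangle$ converges. Evaluating its limit along subsequences that converge weakly to $x^*$ and to $x^{**}$, we get $\|x^*-x^{**}\|^2=0$. The bounded sequence $\{x_n\}$ thus has exactly one weak accumulation point, and it converges weakly to that point. ∎

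We now show that, under (E), none of the three conditions on series in Theorem 4.2 can be relaxed. No monotonicity or other regularity of the sequences is assumed.

**Theorem 4.3.** *Let $B$ have property* (E). *Fix one of the methods (1.5), (1.6) and the sequences $\{\omega_n\}$, $\{\sigma_n\}$.*

(i) *If $\sum\rho(\sigma_n)=\infty$, there are admissible data with $M=G$ for which $\{x_n\}$ does not converge weakly.*

(ii) *If $\sum\omega_nh(\sigma_n)=\infty$, there are admissible data with $S=G$ for which $\{x_n\}$ does not converge weakly.*

(iii) *If $\sum\omega_n(1-\omega_n)<\infty$, there are admissible data with $M=S=\{0\}$ for which $\{x_n\}$ does not converge weakly to 0.*

*Proof.* We take $D=B$ throughout. For (i) and (ii), let $G=[-e,e]$ and $s_n=\min\{\sigma_n,1\}/3$. By (1.1) and the bound $h\le1$, the series in question still diverges when $\sigma_n$ is replaced by $s_n$.

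Given $\ell_n\ge0$ with $\sum\ell_n=\infty$, we can choose $\alpha_n\in[-1,1]$ such that $|\alpha_{n+1}-\alpha_n|\le\ell_n$ and each of the values $\pm1$ is taken infinitely often. A sequence with $\langle x_n,Je\rangle=\alpha_n$ cannot converge weakly.

(i) Let $A=I$. Because $Q_n$ is sunny, both methods reduce to $x_{n+1}=Q_nx_n$. Take $\ell_n=c\rho(s_n)$, $\beta_0=0$, $\beta_{n+1}=(-1)^ns_n$, and $x_n=\alpha_ne+\beta_nw$. Lemma 2.4 provides segments $G_n$ with $\mathcal H(G_n,G)\le\sigma_n$ and $Q_nx_n=x_{n+1}$.

(ii) Let $Ax=\langle x,Je\rangle e+w$. This mapping is nonexpansive, and $S=G$ because $\langle w,Je\rangle=0$. Take $\ell_n=c\omega_nh(s_n)$ and $x_n=\alpha_ne$. For either method,

$$(1-\omega_n)x_n+\omega_nA\hat x_n=\alpha e+\omega_nw,$$

with $\alpha$ between $\alpha_n$ and $\alpha_{n+1}$. Lemma 2.4 provides a segment $G_n$ with $\mathcal H(G_n,G)\le\sigma_n$ whose retraction sends this point to $x_{n+1}$.

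(iii) Let $G_n=G=B$. For (1.6), we have $\sum\omega_n<\infty$. The choice $A=0$, $x_0=e$ gives $x_n=\prod_{k<n}(1-\omega_k)e$, which has a nonzero limit.

For (1.5), let $\pi$ be the nearest point mapping of $\mathbb R$ onto $[-1,1]$, and put $Ax=(\alpha-2\pi(\alpha))e$, where $\alpha=\langle x,Je\rangle$. Then $A$ is nonexpansive and its only fixed point is 0. On the line $\mathbb Re$, the method becomes

$$\alpha_{n+1}=\alpha_n-2\omega_n\pi(\alpha_n).$$

Choose $n_0$ so that $\omega_n\ne1/2$ for $n\ge n_0$. Each step maps $\mathbb R$ onto $\mathbb R$, so some $\alpha_0$ gives $\alpha_{n_0}=1$. Then

$$\alpha_n^2=\prod_{k=n_0}^{n-1}\big(1-4\omega_k(1-\omega_k)\big)$$

has a positive limit. ∎

In the classical spaces, Theorems 4.2 and 4.3 take the following form.

**Corollary 4.4.** *Let $B$ be a Hilbert space and $\nu=2$, or let $B$ be $\ell^p$, $L^p$, or $W^{m,p}$ with $1<p<\infty$ and $\nu=\min\{p,2\}$. Assume that $\dim B\ge2$, and consider either (1.5) or (1.6).*

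(i) *Suppose that $\limsup\omega_n<1$. The method converges weakly to a point of $M$ for all admissible data with $M\ne\varnothing$ if and only if*

$$\sum\omega_n=\infty\qquad\text{and}\qquad\sum\sigma_n^\nu<\infty.$$

(ii) *The method converges weakly to a point of $S$ for all admissible data with $S\ne\varnothing$ if and only if*

$$\sum\omega_n(1-\omega_n)=\infty\qquad\text{and}\qquad\sum\big(\sigma_n^\nu+\omega_n\sigma_n^{\nu-1}\big)<\infty.$$

*Proof.* These spaces are uniformly convex and have property (E) by Proposition 1.4. In each of them, $\rho(\tau)$ is comparable to $\tau^\nu$ on $[0,1]$; see [10]. ∎

For comparison, in these spaces [2, Theorem 4.8] requires $\sum\sigma_n^{\nu-1}<\infty$, and [2, Theorem 4.9] requires $\sum\sigma_n^{(\nu-1)/2}<\infty$.

*Remark 4.5.* We do not claim necessity in an individual space without property (E). By Proposition 1.4(ii), however, the conditions on $\{\sigma_n\}$ in Theorems 3.1 and 4.2 are the weakest that work in all spaces whose modulus of smoothness has a given order. We have not determined whether the restriction $\limsup\omega_n<1$ can be removed from Theorem 4.2(a). Part (b) removes it for the descent-like method when $\sum\omega_nh(\sigma_n)<\infty$, and in particular when the sets are not perturbed.
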